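# A short proof of the variance expansion for two-step estimators in functional linear models, with a corrected remainder

Claude

*Autonomous unpublished manuscript*

**Summary.** The two-step estimator of Fan and Zhang (2000) fits a linear model at each time point and smooths the fitted coefficients by local polynomials. Their main theorem expands its conditional variance for time-invariant covariates and nearly complete data. We give a short, self-contained proof of the expansion, based on an exact splitting of the variance into a complete-data part and a non-negative missing-data part. The printed remainder is false in general: the leading term needs a factor $1+o_p(1)$. We prove the corrected expansion under the original smoothness, moment and missingness conditions, when the number of time points in the smoothing window diverges and the time points are independent of the covariates and the missingness pattern. In this setting we also determine exactly when those conditions imply the printed remainder. An example shows that independence cannot simply be omitted for derivative estimation.

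*Keywords*: Functional linear models; Local polynomial smoothing; Longitudinal data; Missing data; Variance expansion

## 1. Introduction

Suppose that $n$ subjects follow the functional linear model

$$Y_i(s)=\mathbf X_i^{\mathrm T}\beta(s)+\epsilon_i(s),\qquad \mathbf X_i\in\mathbb R^d. \tag{1.1}$$

At time $t_j$, $j=1,\ldots,T$, the subjects in a set $N_j\subset\{1,\ldots,n\}$ are observed. Put $n_j=|N_j|$ and $n_{jk}=|N_j\cap N_k|$. Let $\mathcal D$ consist of the covariates, the time points and the sets $N_j$. Given $\mathcal D$, the errors are centred and uncorrelated between subjects, with within-subject covariance

$$\gamma(s,s')=\gamma_0(s,s')+\sigma^2(s)\mathbf 1_{\{s=s'\}},$$

where $\gamma_0$ is a smooth covariance function.

Fan and Zhang (2000) estimated the derivative $\beta_r^{(q)}(t)$ of the $r$th coefficient by smoothing pointwise least squares estimates with a local polynomial of degree $p\geqslant q$ and bandwidth $h$. We take their theorem 3 as their main theorem; their theorems 1 and 2 are also discussed in Section 4. It concerns nearly complete data, meaning that

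$$n_{jk}/(n_jn_k)=1/n+o(1/n)\quad\text{uniformly in } j,k, \tag{1.2}$$

and it gives three terms of the conditional variance. The original proof approximates the covariance of every pair of raw estimates. It then combines a quoted equivalent kernel lemma, a lemma on moments of the weights and a bivariate Taylor expansion of $\gamma_0$.

Here one exact identity replaces the pairwise approximations, and the overlaps $n_{jk}$, $j\ne k$, never enter. The bivariate expansion is also unnecessary, because the second-order term of the variance is twice the smoothing bias of a single function of one variable. The only lemma required is the standard univariate one on local polynomial weights, which we prove in full.

The theorem cannot be proved literally as printed, since it fails even for complete data (example 1). We obtain all three terms with the printed constants, but with a factor $1+o_p(1)$ on the first. This factor is present in the last display of the original proof and absent from the statement. We also make two assumptions explicit.

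- We require $Th\to\infty$. Otherwise, along a subsequence, the smoothing window is empty with probability bounded away from 0, and the estimator is then undefined.
- We take the time points to be independent of the covariates and the sets $N_j$. The original leaves their joint law unspecified. We also give a bound that needs no independence, and example 2 shows that its order can be attained.

Several related results are known. Zhang and Chen (2007), theorem 3, gave the analogous three terms, with an overall factor $1+o_p(1)$, for $q=0$ and an average of individually smoothed curves. Benhenni and Degras (2011) expanded the variance of local polynomial estimators of a mean function and its derivatives, for complete data on a regular design. Berger and Holzmann (2025) obtained uniform rates for mean derivatives under a fixed synchronous design, from polynomial reproduction and bounds on the weights. These results do not cover raw regressions fitted to different subsets of the subjects.

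The devices that we use are classical. Lemma 1 combines the equivalent kernel calculation (Ruppert and Wand, 1994; Fan and Gijbels, 1996) with polynomial reproduction (Tsybakov, 2009). The orthogonality in Section 2 is the Gauss–Markov property familiar from Hausman (1978). Splitting a product of two approximation operators into univariate errors is standard in approximation theory (Gordon, 1971). Averaging a doubly indexed sum over permutations goes back at least to Daniels (1944). Our contribution is their combination and the resulting correction.

Sections 2 and 3 derive the exact decomposition, and Section 4 states the asymptotic results and examples. The conditions and proofs are in Appendix A.

## 2. Covariance of the raw estimates

Let $A=\sum_{i=1}^n\mathbf X_i\mathbf X_i^{\mathrm T}$ and $A_j=\sum_{i\in N_j}\mathbf X_i\mathbf X_i^{\mathrm T}$, and let $e_{r,d}$ be the $r$th unit vector of $\mathbb R^d$. In Sections 2 and 3 we work on the event that the displayed inverses exist. Its probability tends to 1 under the conditions of theorem 2, as the proofs show.

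Define vectors $a_j,a\in\mathbb R^n$ by

$$a_j(i)=\mathbf 1_{\{i\in N_j\}}\,e_{r,d}^{\mathrm T}A_j^{-1}\mathbf X_i,\qquad a(i)=e_{r,d}^{\mathrm T}A^{-1}\mathbf X_i .$$

The raw estimate $b_r(t_j)=\sum_{i\in N_j}a_j(i)Y_i(t_j)$ satisfies

$$E\{b_r(t_j)\mid\mathcal D\}=\beta_r(t_j),\qquad \operatorname{cov}\{b_r(t_j),b_r(t_k)\mid\mathcal D\}=\gamma(t_j,t_k)\,a_j^{\mathrm T}a_k. \tag{2.1}$$

Since

$$a_j^{\mathrm T}a=e_{r,d}^{\mathrm T}A_j^{-1}A_jA^{-1}e_{r,d}=(A^{-1})_{rr}=a^{\mathrm T}a,$$

each vector $\delta_j=n^{1/2}(a_j-a)$ is orthogonal to $a$. Therefore

$$n\,a_j^{\mathrm T}a_k=\hat\omega+\delta_j^{\mathrm T}\delta_k,\qquad \hat\omega=n(A^{-1})_{rr}. \tag{2.2}$$

By the Cauchy–Schwarz inequality, $|\delta_j^{\mathrm T}\delta_k|\leqslant\eta$, where

$$\eta=\max_j\|\delta_j\|^2=\max_j\, n(A_j^{-1})_{rr}-\hat\omega. \tag{2.3}$$

For complete data, $\eta=0$.

## 3. Variance of the refined estimates

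Fix $t$ and a kernel $K$. Write $u_j=(t_j-t)/h$ and $z(u)=(1,u,\ldots,u^p)^{\mathrm T}$. The two-step estimator is $\widehat{\beta_r^{(q)}}(t)=\sum_jw_jb_r(t_j)$, where

$$w_j=q!\,h^{-q}\,e_{q+1,p+1}^{\mathrm T}\Big\{\sum_{k=1}^TK(u_k)z(u_k)z(u_k)^{\mathrm T}\Big\}^{-1}z(u_j)K(u_j). \tag{3.1}$$

The matrix $H$ with entries $H_{jk}=w_jw_k\gamma(t_j,t_k)$ is positive semidefinite. Equations (2.1) and (2.2) give the exact decomposition

$$n\operatorname{var}\{\widehat{\beta_r^{(q)}}(t)\mid\mathcal D\}=\hat\omega Q+R,\qquad Q=\sum_{j,k}H_{jk},\quad R=\sum_{j,k}H_{jk}\,\delta_j^{\mathrm T}\delta_k. \tag{3.2}$$

Both $Q$ and $R=\sum_i\sum_{j,k}\delta_j(i)H_{jk}\delta_k(i)$ are non-negative. The term $\hat\omega Q$ is what complete data would give, and $R$ is the cost of the missing observations.

## 4. Asymptotic results

Throughout, $n\to\infty$, $h\to0$ and $Th\to\infty$. If the sets $N_j$ are random, condition (1.2) is understood in probability. Let $f$ be the density of the time points, $\Omega=E(\mathbf X_1\mathbf X_1^{\mathrm T})$ and $\omega=(\Omega^{-1})_{rr}$. Write $\gamma_{\alpha,\alpha'}(s,s')=\partial_s^\alpha\partial_{s'}^{\alpha'}\gamma_0(s,s')$. The equivalent kernel is

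$$K^*(u)=e_{q+1,p+1}^{\mathrm T}S^{-1}z(u)K(u),\qquad S=\int z(u)z(u)^{\mathrm T}K(u)\,\mathrm du .$$

With $m=p+1-q\geqslant1$, put

$$\kappa=\frac{q!}{(p+1)!}\int u^{p+1}K^*(u)\,\mathrm du,\qquad \nu=\frac{q!^2\int K^*(u)^2\,\mathrm du}{Th^{2q+1}f(t)},\qquad \rho=h^m+\frac1{Th^{2q+1}},$$

and

$$\Gamma=\gamma_{q,q}(t,t)+2\kappa h^m\gamma_{q,p+1}(t,t)+\sigma^2(t)\nu .$$

In this notation, the printed conclusion of theorem 3 of Fan and Zhang (2000) is

$$n\operatorname{var}\{\widehat{\beta_r^{(q)}}(t)\mid\mathcal D\}=\omega\Gamma+o_p(\rho). \tag{4.1}$$

We first record their bias formula, which is their theorem 1. The remainder is written additively so that the leading coefficient may vanish.

**Theorem 1.** Suppose that conditions (a), (c) and (e) in Appendix A hold, and that the raw estimates exist with probability tending to 1. Then

$$\operatorname{bias}\{\widehat{\beta_r^{(q)}}(t)\mid\mathcal D\}=\kappa h^m\beta_r^{(p+1)}(t)+o_p(h^m).$$

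The main result is the following.

**Theorem 2.** Suppose that conditions (a), (b) and (d)–(f) in Appendix A and condition (1.2) hold. Then $\hat\omega\to\omega$ and $\eta\to0$ in probability, and

$$Q=\Gamma+o_p(\rho),\qquad R=\eta\,O_p(h^{-2q}). \tag{4.2}$$

If the independence condition (I) also holds, then $R=\eta\,O_p\{\gamma_{q,q}(t,t)+\rho\}$, and

$$\operatorname{var}\{\widehat{\beta_r^{(q)}}(t)\mid\mathcal D\}=\frac\omega n\Big[\gamma_{q,q}(t,t)\{1+o_p(1)\}+2\kappa h^m\gamma_{q,p+1}(t,t)+\sigma^2(t)\nu\Big]+o_p\Big(\frac\rho n\Big). \tag{4.3}$$

The original assumption $nTh^{2q+1}\to\infty$ is not needed. By equations (3.2) and (4.2), expansion (4.3) holds without condition (I) if the data are complete, or if $q=0$ and $\gamma_0(t,t)>0$. For complete data they also show that formula (4.1) becomes correct when $\omega$ is replaced by $\hat\omega$.

The next result shows that the correction in equation (4.3) loses nothing when the hypotheses imply the printed formula.

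**Corollary 1.** Fix $f$, $K$, $\gamma_0$ and $\sigma^2$ satisfying conditions (a), (b), (d) and (e), and fix the sequences $T$ and $h$. Formula (4.1) holds for all covariate laws and missingness patterns satisfying conditions (f), (I) and (1.2) if and only if

$$\gamma_{q,q}(t,t)=0\qquad\text{or}\qquad Th^{2q+1}=O(1).$$

In the next two examples, $d=p=1$, $T=n$, $t=\frac12$ and $\gamma_0\equiv\sigma^2\equiv1$. The densities $f$ and $K$ are uniform on $[0,1]$ and $[-1,1]$ respectively. Both examples satisfy all the printed hypotheses of the original theorem, as well as $Th\to\infty$.

*Example 1* (the printed remainder fails for complete data). Take $q=0$, $h=n^{-2/5}$, no missing observations, and standard normal covariates independent of the time points. Then $\omega=1$, $R=0$ and $\rho\sim n^{-3/5}$. Both $Q$ and $\Gamma$ equal $1+O_p(n^{-3/5})$, and $\hat\omega=n/\sum_iX_i^2$. By the central limit theorem,

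$$n^{1/2}(\hat\omega Q-\omega\Gamma)\to N(0,2)$$

in distribution. Formula (4.1) would make this quantity tend to 0 in probability.

*Example 2* (independence cannot be omitted). Take $q=1$, $h=n^{-1/5}$ and $X_i\equiv1$. Let $\ell=\lceil nh\rceil$ subjects drop out after time $t$, with nothing else missing. Condition (1.2) holds because $\ell/n\to0$. Here $\gamma_{1,1}=0$ and $\rho\to0$, so either of formulae (4.1) and (4.3) would make the variance $o_p(1/n)$.

However, each drop-out contributes at least $(n^{-1}\sum_{t_j\leqslant t}w_j)^2$ to the variance. By expressions (A.4) and (A.5), $h\sum_{t_j\leqslant t}w_j\to\int_{-1}^0K^*=-\frac34$ in probability. Hence

$$n\operatorname{var}\{\widehat{\beta_1^{(1)}}(t)\mid\mathcal D\}\geqslant\{\tfrac9{16}+o_p(1)\}h^{-1}\to\infty .$$

Since $\eta\sim h$ and $Q=o_p(1)$, the order $\eta h^{-2q}$ in equation (4.2) is attained.

*Remark 1.* Theorem 2 of Fan and Zhang (2000) concerns small overlaps. It assumes, for a constant $c\in(0,1)$, that

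$$n_{jk}/(n_jn_k)=\mathbf 1_{\{j=k\}}/(cn)+o\{1/(nTh^{2q+1})\}$$

uniformly over time points in the smoothing window. Identity (2.2) with $X_i\equiv1$ shows that the left-hand side, averaged over all pairs in the window, is at least $1/n$. When $Th\to\infty$, the assumption therefore forces $Th^{2q+1}\to0$. For $q=0$ this is impossible. For $q\geqslant1$ the assumption then holds for every $c$ if it holds for one, whereas the asserted variance is proportional to $1/c$. That theorem thus needs different hypotheses, and we do not pursue it.

## Appendix A

### A.1. Preliminaries

We use the following conditions.

(a) The $t_j$ are independent with common density $f$, which is continuous and positive at $t$.

(b) The function $\sigma^2$ is continuous at $t$.

(c) The function $\beta_r$ has $p+1$ continuous derivatives near $t$.

(d) The partial derivatives of $\gamma_0$ of order at most $p+1$ in each argument exist and are continuous near $(t,t)$.

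(e) The kernel $K$ is a bounded probability density vanishing outside $[-1,1]$.

(f) The time-invariant covariates $\mathbf X_i$ are independent and identically distributed, and $\Omega$ is finite and positive definite.

(I) The vector $(t_1,\ldots,t_T)$ is independent of $(\mathbf X_1,\ldots,\mathbf X_n,N_1,\ldots,N_T)$.

Conditions (a)–(f) are local versions of conditions (a)–(g) of Fan and Zhang (2000), whose formula presupposes $f(t)>0$. Symmetry of $K$ is not used.

For a function $g$ with $p+1$ continuous derivatives on $[t-h,t+h]$, define

$$Lg=\sum_jw_jg(t_j),\qquad Dg=g^{(q)}(t),\qquad \Delta g=Lg-Dg.$$

**Lemma 1.** Under conditions (a) and (e), the weights exist with probability tending to 1, and

$$C:=h^q\sum_j|w_j|=O_p(1),\qquad \sum_jw_j^2=\nu\{1+o_p(1)\}. \tag{A.1}$$

For every such $g$,

$$|\Delta g|\leqslant Ch^m\sup_{|s-t|\leqslant h}|g^{(p+1)}(s)|, \tag{A.2}$$

and, for each fixed $g$ with $p+1$ continuous derivatives near $t$,

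$$\Delta g=\kappa h^mg^{(p+1)}(t)+o_p(h^m). \tag{A.3}$$

*Proof.* Put $M=Thf(t)$, and let $\phi$ be bounded, measurable and zero outside $[-1,1]$. Then $M^{-1}\sum_j\phi(u_j)$ has mean $\int\phi(u)f(t+hu)\,\mathrm du/f(t)$ and variance $O(1/M)$. Thus

$$M^{-1}\sum_j\phi(u_j)\to\int\phi\quad\text{in probability}. \tag{A.4}$$

In particular, the matrix in braces in equation (3.1), divided by $M$, tends to $S$. This limit is positive definite because a non-zero polynomial has finitely many zeros. Hence, uniformly in $j$,

$$w_j=\frac{q!}{Mh^q}\{K^*(u_j)+o_p(1)\}\mathbf 1_{\{|u_j|\leqslant1\}}. \tag{A.5}$$

Applying result (A.4) to $\mathbf 1_{[-1,1]}$, $(K^*)^2$ and $u^{p+1}K^*(u)$ gives equation (A.1) and

$$\sum_jw_j\frac{(t_j-t)^{p+1}}{(p+1)!}=h^m\{\kappa+o_p(1)\}.$$

A least squares fit of degree $p$ reproduces polynomials of degree at most $p$. So $L$ maps the Taylor polynomial of $g$ of degree $p$ at $t$ to $Dg$, and

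$$\Delta g=\sum_{j:|u_j|\leqslant1}w_j\frac{(t_j-t)^{p+1}}{(p+1)!}\,g^{(p+1)}(\xi_j),\qquad|\xi_j-t|\leqslant h.$$

This gives inequality (A.2). Replacing each $\xi_j$ by $t$ changes the sum by at most $Ch^m\,o(1)$, which gives equation (A.3). ∎

### A.2. Proofs

#### A.2.1. Proof of theorem 1

By equation (2.1), the bias is $\Delta\beta_r$. Apply equation (A.3). ∎

#### A.2.2. Proof of theorem 2

*The covariates.* Taking $j=k$ in condition (1.2) gives $\min_jn_j/n\to1$. For any $\lambda>0$,

$$\max_j\frac{\|A-A_j\|}{n}\leqslant\lambda\max_j\Big(1-\frac{n_j}n\Big)+\frac1n\sum_{i=1}^n\|\mathbf X_i\|^2\mathbf 1_{\{\|\mathbf X_i\|^2>\lambda\}}.$$

The mean of the last term does not depend on $n$ and tends to 0 as $\lambda\to\infty$. The left-hand side is therefore $o_p(1)$. Since $A/n\to\Omega$, we obtain $\max_j\|A_j/n-\Omega\|=o_p(1)$. Thus all the inverses exist with probability tending to 1, and continuity of inversion gives $\hat\omega\to\omega$ and $\eta\to0$ in probability.

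*The complete-data part.* Let subscripts 1 and 2 indicate the argument of $\gamma_0$ on which a functional acts. The $t_j$ are almost surely distinct, so

$$Q=L_1L_2\gamma_0+\sum_jw_j^2\sigma^2(t_j).$$

The last sum is $\sigma^2(t)\nu+o_p(\rho)$, by equation (A.1) and condition (b). Since $L=D+\Delta$ and $\gamma_0$ is symmetric,

$$L_1L_2\gamma_0=\gamma_{q,q}(t,t)+2\Delta\{\gamma_{q,0}(t,\cdot)\}+\Delta_1\Delta_2\gamma_0 .$$

By equation (A.3), the middle term is $2\kappa h^m\gamma_{q,p+1}(t,t)+o_p(h^m)$. The function $s\mapsto\Delta\{\gamma_0(s,\cdot)\}$ has $(p+1)$th derivative $\Delta\{\gamma_{p+1,0}(s,\cdot)\}$. Two applications of inequality (A.2) therefore give

$$|\Delta_1\Delta_2\gamma_0|\leqslant C^2h^{2m}\sup_{[t-h,t+h]^2}|\gamma_{p+1,p+1}|=o_p(h^m).$$

Hence $Q=\Gamma+o_p(\rho)$. Also $\gamma_{q,q}(t,t)\geqslant0$, as it is the limit of $L_1L_2\gamma_0\geqslant0$.

*The missing-data part.* As $\gamma$ is bounded near $(t,t)$, equation (A.1) gives

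$$R\leqslant\eta\sum_{j,k}|H_{jk}|=\eta\,O_p(h^{-2q}),\qquad P:=\operatorname{tr}(H)=O_p(\rho).$$

This proves equation (4.2).

Now assume condition (I). Let $\mathcal G$ be generated by the covariates, the sets $N_j$ and the order statistics of the time points. The quantities $\delta_j$, $\eta$, $P$ and $Q$, and the event on which they exist, are $\mathcal G$-measurable. Given $\mathcal G$, the labelling of the time points is a uniform random permutation. Relabelling permutes the rows and columns of $H$ simultaneously, so

$$E(H_{jj}\mid\mathcal G)=\frac PT,\qquad E(H_{jk}\mid\mathcal G)=\frac{Q-P}{T(T-1)}\quad(j\ne k).$$

It follows that

$$E(R\mid\mathcal G)\leqslant\eta(P+|Q-P|)\leqslant\eta(Q+2P).$$

Because $R\geqslant0$, the conditional Markov inequality gives $\Pr\{R>\lambda\eta(Q+2P)\}\leqslant1/\lambda$ for all $\lambda>0$. Since $\Gamma=\gamma_{q,q}(t,t)+O(\rho)$, we conclude that $R=\eta\,O_p\{\gamma_{q,q}(t,t)+\rho\}$. Therefore

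$$\hat\omega Q+R=\omega\Gamma+\gamma_{q,q}(t,t)\,o_p(1)+o_p(\rho),$$

which by equation (3.2) is expansion (4.3). ∎

#### A.2.3. Proof of corollary 1

In either of the stated cases $\gamma_{q,q}(t,t)=O(\rho)$, so expansion (4.3) reduces to formula (4.1).

Otherwise $\gamma_{q,q}(t,t)>0$ and $\rho\to0$ along a subsequence. Take $d=1$ and $X_i\equiv1$, so that $\omega=1$. Along that subsequence put $n'=n-\lceil n\rho\rceil$, $N_1=\{1,\ldots,n\}$ and $N_j=\{1,\ldots,n'\}$ for $j\geqslant2$. For other $n$, take complete data. Conditions (f), (I) and (1.2) then hold.

With probability tending to 1, $t_1$ lies outside the window, so $w_1=0$. On this event, along the subsequence,

$$n\operatorname{var}\{\widehat{\beta_1^{(q)}}(t)\mid\mathcal D\}-\Gamma=\frac n{n'}Q-\Gamma\geqslant\rho Q+(Q-\Gamma)=\rho\{\gamma_{q,q}(t,t)+o_p(1)\}.$$

Thus formula (4.1) fails. ∎

## References

Benhenni, K. and Degras, D. (2011) Local polynomial regression based on functional data. *Preprint* arXiv:1107.4058.

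Berger, M. and Holzmann, H. (2025) Smooth and rough paths in mean derivative estimation for functional data. *Preprint* arXiv:2503.24066.

Daniels, H. E. (1944) The relation between measures of correlation in the universe of sample permutations. *Biometrika*, **33**, 129–135.

Fan, J. and Gijbels, I. (1996) *Local Polynomial Modelling and Its Applications*. London: Chapman and Hall.

Fan, J. and Zhang, J.-T. (2000) Two-step estimation of functional linear models with applications to longitudinal data. *J. R. Statist. Soc.* B, **62**, 303–322.

Gordon, W. J. (1971) Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM J. Numer. Anal.*, **8**, 158–177.

Hausman, J. A. (1978) Specification tests in econometrics. *Econometrica*, **46**, 1251–1271.

Ruppert, D. and Wand, M. P. (1994) Multivariate locally weighted least squares regression. *Ann. Statist.*, **22**, 1346–1370.

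Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

Zhang, J.-T. and Chen, J. (2007) Statistical inferences for functional data. *Ann. Statist.*, **35**, 1052–1079.
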